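# Deep String Kernel Networks Lie in One Shallow Kernel Space, with Optimal Norm Growth in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei et al. (2017) placed the states of a deep string kernel network in the reproducing kernel Hilbert space (RKHS) of a kernel that is rebuilt at every layer, with no bound on their norms. We show that one shallow, bounded string kernel suffices for all depths, widths, weights and sequence lengths, including networks with logistic and tanh activations. We also determine the cost of depth. For $q$ letters and decays at most $\lambda$, put $D=\log q/(2\log(1/\lambda))$. States of $L$-layer networks with bounded weights have norm $\exp(O(L^{\lceil D\rceil}))$, and every bounded kernel needs norm $\exp(\Omega(L^{\lceil D\rceil}))$. When $D$ is an integer, the upper bound has an extra factor $\log L$ in the exponent. For continuous tokens the optimal norm is doubly exponential in $L$, and the same construction attains this growth.

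## 1. Introduction

Placing a neural architecture inside an RKHS turns its states into linear functions of fixed features. How much this says about the architecture depends on the size of the features and on the norms of those linear functions.

For sequences, the basic result is Theorem 2 of Lei et al. (2017). It places the states in layer $l$ of a string kernel network in the RKHS of a kernel obtained by $l$ rounds of composition. That kernel depends on the depth, the $n$-gram order and the decay, and no norm bound is given. The proof follows the feed-forward construction of Zhang et al. (2016), whose norm bound for sigmoid-like activations is a tower of exponentials with height growing with the depth.

The construction also restricts the activation. Functions in the RKHS of its base kernel $1/(2-ab)$ have Taylor radius at least $\sqrt2$, while the logistic neuron $1/(1+e^{-wa})$ has a pole at $a=i\pi/w$. So the argument covers this neuron only for small weights. Later constructions for recurrent models retain the recursion in depth (Chen et al., 2019), or need small weights and give approximate membership (Fermanian et al., 2021).

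We remove the recursion, weaken the hypothesis on the activation, and find the optimal growth of the norm:

- One explicit kernel, computable in quadratic time, contains every deep string kernel network with a real-analytic activation. On a finite vocabulary, finitely many derivatives suffice.
- The logarithm of the norm is polynomial in the depth on a finite vocabulary, and singly exponential for continuous tokens. Neither bound depends on the width or the sequence length.
- No bounded kernel improves the degree of that polynomial or avoids that exponential.

Sections 2 and 3 state these results. The supplementary material contains the proofs.

## 2. From Sequence NNs to a Shallow String Kernel

**Notations.** The token set $X$ is either a set of $q\ge2$ vectors in $\mathbb R^d$ (a *finite vocabulary*) or the cube $[-1,1]^d$. Let $X^*$ be the set of all finite strings, including the empty string $\varnothing$. We write $x^{(k)}=x_{|x|+1-k}$ for the $k$-th token from the end. The RKHS norm of a kernel $K$ is $\|\cdot\|_K$, and it is infinite outside the RKHS.

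**String Kernel NNs.** Fix $n\ge1$, $\lambda\in(0,1)$ and an activation $\sigma:\mathbb R\to\mathbb R$. A unit has an order $k\le n$ and a decay $\mu\in[0,\lambda]$. At time $t$ it evaluates affine forms $a_1[t],\dots,a_k[t]$ of the previous layer's outputs, or of $x_t$ in the first layer. Starting from $c_j[0]=0$, it computes
$$
\begin{aligned}
c_1[t]&=\mu\,c_1[t-1]+a_1[t],\\
c_j[t]&=\mu\,c_j[t-1]+c_{j-1}[t-1]\,a_j[t]\qquad(1<j\le k),\\
h[t]&=\sigma(c_k[t]).
\end{aligned}\tag{1}
$$
This is the module of Lei et al. (2017), with biases allowed and with one decay per unit, as in their variant with a learned decay vector. Each state $c_j[t]$ or $h[t]$ is a function of the prefix $x_{1:t}$, hence a function on $X^*$.

Fix $B\ge1$. Let $\mathcal N_L$ be the set of states of all networks with at most $L$ layers, of any widths, such that:

- first-layer forms are bounded by $B$ on $X$;
- later forms $\langle w,h\rangle+b$ satisfy $\|w\|_1+|b|\le B$;
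- all outputs satisfy $|h[t]|\le B$.

The last condition is automatic for logistic and tanh activations. Every network with a continuous activation and decays below one belongs to such a class for some $B$ and $\lambda$.

**Gapped Suffix Kernel.** Compare tokens by $\kappa(a,b)=\mathbf 1[a=b]$ on a finite vocabulary and by $\kappa(a,b)=e^{-\|a-b\|_1}$ on the cube. For a finite set $S$ of positive integers, let
$$\partial S=\{k\ge1:\text{ exactly one of }k-1,k\text{ is in }S\}=\{e_1<\dots<e_{2m}\}.$$
Put $e_0=0$ and $v(S)=\prod_{i=1}^{2m}2(e_i-e_{i-1})$, so that $v(\emptyset)=1$. With $T=\min(|x|,|y|)$ and $\kappa_k=\kappa(x^{(k)},y^{(k)})$, define
$$
\mathcal K(x,y)=\sum_{S\subseteq\{1,\dots,T\}}v(S)^{-2}\prod_{k\in S}\kappa_k.\tag{2}
$$
The kernel aligns two strings at their ends and counts common gapped patterns. Each run and each gap is penalized polynomially in its length. It is a sum of positive semidefinite kernels, and
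$$\mathcal K(x,x)\le\sum_{m\ge0}(\pi^2/24)^{2m}<5/4 .$$
Given the $\kappa_k$, it takes $O(T^2)$ operations to evaluate. Summing over consecutive boundary points gives $\mathcal K(x,y)=\sum_{e=0}^{T+1}u_e$, where $u_0=1$ and
$$
u'_e=\sum_{0\le i<e}\frac{u_i}{4(e-i)^2},\qquad
u_e=\sum_{1\le i<e}\frac{u'_i\,\kappa_i\cdots\kappa_{e-1}}{4(e-i)^2}.
$$

### 2.1 Deep Networks as Elements of One Kernel Space

For a finite vocabulary, put
$$D=\frac{\log q}{2\log(1/\lambda)},\qquad r=\lceil D\rceil .$$
Constants below may depend on $\sigma,B,n,\lambda$ and on $q$ or $d$. They never depend on the depth, the widths or the sequence length.

**Theorem 1.** *Let $L\ge2$ and $f\in\mathcal N_L$.*

*(i) Let $X$ be a finite vocabulary, and let $\sigma$ have a locally Lipschitz derivative of order $\lfloor D\rfloor$. Then $f$ is in the RKHS of $\mathcal K$, and*
$$
\|f\|_{\mathcal K}\le\begin{cases}\exp(CL^{r})&\text{if }D\notin\mathbb Z,\\ \exp(CL^{r}\log L)&\text{if }D\in\mathbb Z.\end{cases}
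$$

*(ii) Let $X=[-1,1]^d$, and let $\sigma$ be real-analytic on $\mathbb R$. Then $f$ is in the RKHS of $\mathcal K$, and $\|f\|_{\mathcal K}\le\exp(e^{CL})$.*

Definition (2) involves none of $L,n,\lambda,B,\sigma$. A single RKHS therefore contains all networks (1) with polynomial, logistic, tanh, softplus or GELU activation, whatever their weights. When $q\lambda^2<1$, it also contains those with ReLU activation.

The proof interpolates between the supremum norm and an algebra norm that dominates $\|\cdot\|_{\mathcal K}$. This gives a chain of norms in which each network operation multiplies the bound for the $j$-th norm by a factor involving only the earlier norms. The logarithms then obey Pascal's recursion, so the $j$-th grows at most like $L^j$.

## 3. Limits for Arbitrary Kernels

### 3.1 The Cost of Depth

Rescaling a kernel rescales its norm, so we compare bounded kernels on $X^*$ through the scale-invariant quantity
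$$\Gamma_L(K)=\sup_{x\in X^*}\sqrt{K(x,x)}\;\sup_{f\in\mathcal N_L}\|f\|_K .$$

**Theorem 2.** *Let $\sigma=\tanh$ and $n\ge2$. There is $c>0$ such that the following hold for all large $L$ and every bounded kernel $K$, which may depend on $L$.*

*(i) If $X$ consists of $q$ one-hot vectors and $B\ge2$, then $\Gamma_L(K)\ge\exp(cL^r)$.*

*(ii) If $X=[-1,1]^d$ with $d\ge2$ and $B\ge22$, then $\Gamma_L(K)\ge\exp(e^{cL})$.*

The logistic function $\sigma$ satisfies $\tanh u=2\sigma(2u)-1$, so Theorem 2 also holds for it when the thresholds on $B$ are multiplied by six. Combining the two theorems gives the optimal growth.

**Corollary 1.** *In setting (i) of Theorem 2 with $D\notin\mathbb Z$, and in setting (ii), respectively,*
$$\log\inf_K\Gamma_L(K)=\Theta\big(L^{\lceil D\rceil}\big),\qquad \log\log\inf_K\Gamma_L(K)=\Theta(L).$$
*The fixed kernel $\mathcal K$ attains both orders.*

Building a deeper kernel for a deeper network thus cannot improve these orders. The degree in $L$ jumps whenever $q\lambda^{2j}$ crosses one for an integer $j\ge1$. For four letters, it is $1$ at $\lambda=0.4$, $2$ at $\lambda=0.6$, and $4$ at $\lambda=0.8$.

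Here is the intuition for the degree. Each position that a network reads can multiply the norm by $\sqrt q$. Each time a stored value is carried across a position by the decay, the amplitude loses a factor $\lambda$. With $L$ layers, a network can read about $L^{j+1}$ positions while crossing each of them $j$ times. This is a net gain when $\sqrt q\,\lambda^j>1$, that is, when $j\le r-1$.

### 3.2 The Cost of Rough Activations

**Proposition 1.** *Let $X$ consist of $q$ one-hot vectors. For every integer $0\le k<D$ there is a bounded $\sigma\in C^k(\mathbb R)$ such that no RKHS with a bounded kernel contains the outputs of all two-layer networks of order one with decays at most $\lambda$.*

For $D\notin\mathbb Z$, the words "locally Lipschitz" in Theorem 1(i) therefore cannot be replaced by "continuous", even with another kernel.

## 4. Related Work

**Sequence Kernels.** Kernel (2) combines the gap penalties of Lodhi et al. (2002) with position-specific matching, as in the weighted degree kernel of Rätsch and Sonnenburg (2004). Its particular weights are chosen to be submultiplicative. The Volterra reservoir kernel of Gonon et al. (2022) is a universal approximator for fading memory functionals, whereas our question is exact membership.

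**Kernels and Neural Nets.** Besides Lei et al. (2017), the closest works are the following two. Chen et al. (2019) put the nonlinearity inside the substring comparison and build multilayer kernels recursively. Fermanian et al. (2021) approximate residual RNNs on $T$ steps, with error $O(1/T)$, by elements of a signature RKHS. They assume inputs of total variation below one and, for logistic or tanh activation, small weights.

Zhang et al. (2016) and Bietti and Mairal (2019) give norm bounds in recursive kernels for feed-forward and convolutional networks. The tower bound of Zhang et al. is free of the input dimension, while our constants depend on $q$ or $d$. Schölpple and Steinwart (2023) show that classical smoothness spaces need smoothness of about half the dimension to embed in an RKHS with a bounded kernel. Proposition 1 is in that spirit, since $2D$ is the dimension of the space of infinite strings when a first disagreement at lag $k$ means distance $\lambda^k$. We know of no earlier matching bounds, over all kernels, for the dependence of these networks' norms on depth.

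**Proof Techniques.** Theorem 1 is a quantitative statement of Wiener–Lévy type. Chains of norms with Leibniz inequalities come from Blackadar and Cuntz (1991); see also Gröchenig and Klotz (2013). Our intermediate norms are of Lions–Peetre type, and the telescoping of $\sigma(g)$ is the device of Meyer (1981). The binomial count resembles that of checkpointing (Griewank, 1992). Lemma 6 is the standard spectral argument for margin bounds (Forster, 2002), and iterated folding maps are familiar from depth separation (Telgarsky, 2016).

## 5. Conclusion

Deep string kernel networks lie in the RKHS of one shallow string kernel, and that kernel gives the best possible growth of the norm with depth in the sense of Corollary 1. A factor $\log L$ in the exponent remains open when $D$ is an integer. Our lower bounds use the two decays $0$ and $\lambda$, and they concern exact representation rather than approximation. Gated decays and graph networks are not treated.

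## References

- Bietti, A. and Mairal, J. Group invariance, stability to deformations, and complexity of deep convolutional representations. *JMLR*, 2019.
- Blackadar, B. and Cuntz, J. Differential Banach algebra norms and smooth subalgebras of C\*-algebras. *J. Operator Theory*, 1991.
- Chen, D., Jacob, L. and Mairal, J. Recurrent kernel networks. *NeurIPS*, 2019.
- Fermanian, A., Marion, P., Vert, J.-P. and Biau, G. Framing RNN as a kernel method: a neural ODE approach. *NeurIPS*, 2021.
- Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- Gonon, L., Grigoryeva, L. and Ortega, J.-P. Reservoir kernels and Volterra series. Preprint, 2022.
- Griewank, A. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.*, 1992.
- Gröchenig, K. and Klotz, A. Norm-controlled inversion in smooth Banach algebras, I. *J. London Math. Soc.*, 2013.
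- Lei, T., Jin, W., Barzilay, R. and Jaakkola, T. Deriving neural architectures from sequence and graph kernels. *ICML*, 2017.
- Lodhi, H., Saunders, C., Shawe-Taylor, J., Cristianini, N. and Watkins, C. Text classification using string kernels. *JMLR*, 2002.
- Meyer, Y. Remarques sur un théorème de J.-M. Bony. *Suppl. Rend. Circ. Mat. Palermo*, 1981.
- Rätsch, G. and Sonnenburg, S. Accurate splice site detection for *Caenorhabditis elegans*. In *Kernel Methods in Computational Biology*, 2004.
- Schölpple, M. and Steinwart, I. Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711, 2023.
- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.
- Zhang, Y., Lee, J. D. and Jordan, M. I. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.

# Supplementary Material

## A. Proof of Theorem 1

### A.1 Tokens and atoms

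We treat both token sets together.

- For a finite vocabulary, let $\Omega=X$ and $Q=q$. Every bounded real function on $\Omega^m$ or $\Omega^*$ is called *admissible*.
- For the cube, fix $\delta\in(0,1]$, to be chosen later. Let $\Omega\subset\mathbb C^d$ consist of the points whose coordinates are all at distance less than $\delta$ from $[-1,1]$, and let $Q=(7/\delta^2)^{2d}$. *Admissible* now means bounded, and holomorphic on the strings of each fixed length.

The norm $\|\cdot\|_\infty$ is taken over tokens in $\Omega$. RKHS norms refer to restrictions to tokens in $X$, with the RKHS complexified when needed.

**Lemma 1.** *An admissible $G$ on $\Omega^m$ has norm at most $Q^{m/2}\|G\|_\infty$ in the RKHS of $\kappa^{\otimes m}$.*

**Proof.** On a finite vocabulary this is the $\ell_2$ norm on $q^m$ points. For the cube, the RKHS of $e^{-|a-b|}$ on $[-1,1]$ has squared norm
$$\tfrac12\int_{-1}^1(|g|^2+|g'|^2)+\tfrac12\big(|g(-1)|^2+|g(1)|^2\big).$$
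If $\zeta$ is at distance $\delta/2$ from $[-1,1]$, then $a\mapsto1/(\zeta-a)$ has norm at most $5/\delta^2$. These $\zeta$ form a contour of length less than $8$. Cauchy's formula in all $dm$ variables writes $G$ as an integral of tensor products of such functions. Its norm is therefore at most $\big(\frac8{2\pi}\cdot\frac5{\delta^2}\big)^{dm}\|G\|_\infty\le Q^{m/2}\|G\|_\infty$. ∎

**Lemma 2.** *We have $v(S\cup S')\le v(S)v(S')$, $\;v(S+k)\le(1+k)v(S)$, and $v(\{1,\dots,N\})=4N$ for $N\ge1$.*

**Proof.** For any finite set $E=\{e_1<e_2<\cdots\}$ of positive integers, let $\bar v(E)=\prod_i2(e_i-e_{i-1})$. Inserting a point cannot decrease $\bar v$, since $2g\cdot2g'\ge2(g+g')$ for $g,g'\ge1$. Also $\bar v(E\cup E')\le\bar v(E)\bar v(E')$, since the gap preceding a point can only shrink in the union. The first claim now follows from $\partial(S\cup S')\subseteq\partial S\cup\partial S'$. Translating a nonempty $S$ changes only the first factor, from $2e_1$ to $2(e_1+k)$. Finally, $\partial\{1,\dots,N\}=\{1,N+1\}$. ∎

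An *$S$-atom* is a function equal to $G((x^{(k)})_{k\in S})$ when $|x|\ge\max S$ and to zero otherwise, with $G$ admissible. We set $\max\emptyset=0$, so $\emptyset$-atoms are constants. On the span $\mathcal A$ of all atoms, define
$$
\|f\|_{\mathcal A}=\inf\Big\{\sum_iQ^{|S_i|/2}v(S_i)\|f_i\|_\infty:\ f=\sum_if_i,\ f_i\text{ an }S_i\text{-atom}\Big\},
$$
where the sums are finite. Clearly $\|f\|_\infty\le\|f\|_{\mathcal A}$. Applying Lemma 1 to the summand of (2) indexed by $S_i$ gives
$$\|f\|_{\mathcal K}\le\|f\|_{\mathcal A}.\tag{3}$$

Let $P_Nf(x)$ be the value of $f$ on the last $\min(N,|x|)$ tokens of $x$. Put $P_{-1}=0$ and $\Delta_N=P_N-P_{N-1}$. For admissible $f$, the function $\Delta_Nf$ is a $\{1,\dots,N\}$-atom. Moreover $f=\sum_{N\ge0}\Delta_Nf$, with finitely many nonzero terms at each string. The operator $\Delta_N$ fixes $S$-atoms with $\max S=N$ and annihilates all other atoms.

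Define the delay by $Zf(x)=f(x_{1:|x|-1})$ and $Zf(\varnothing)=f(\varnothing)$. Then $Z^k$ fixes constants and maps $S$-atoms to $(S+k)$-atoms.

### A.2 A chain of norms

For $0\le\theta\le1$ and $f\in\mathcal A$, let
$$\|f\|_\theta=\inf\Big\{\sum_i\|f_i\|_\infty^{1-\theta}\|f_i\|_{\mathcal A}^{\theta}:\ f=\sum_if_i,\ f_i\in\mathcal A\Big\},$$
again over finite sums. This norm lies between $\|f\|_\infty$ and $\|f\|_{\mathcal A}$. It equals the former at $\theta=0$ and the latter at $\theta=1$.

**Lemma 3.** *For $f,g\in\mathcal A$ and $0\le\theta\le\theta'\le1$,*
$$
\|fg\|_\theta\le\|f\|_\theta\|g\|_\theta,\qquad
\|Z^kf\|_\theta\le(1+k)\|f\|_\theta,\qquad
\|\Delta_Nf\|_{\theta'}\le8(N+1)Q^{N(\theta'-\theta)/2}\|f\|_\theta .
$$

**Proof.** The product of an $S$-atom and an $S'$-atom is an $(S\cup S')$-atom. By Lemma 2, the first two inequalities hold for $\|\cdot\|_{\mathcal A}$. They also hold for $\|\cdot\|_\infty$, and so they pass to $\|\cdot\|_\theta$ term by term.

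The third inequality is immediate for $N=0$. For $N\ge1$, write $f=\sum_if_i$. Since $\Delta_Nf_i$ is a $\{1,\dots,N\}$-atom, we have $\|\Delta_Nf_i\|_{\mathcal A}\le4NQ^{N/2}\|\Delta_Nf_i\|_\infty$. Hence
$$
\|\Delta_Nf_i\|_\infty^{1-\theta'}\|\Delta_Nf_i\|_{\mathcal A}^{\theta'}
\le(4NQ^{N/2})^{\theta'-\theta}\,\|\Delta_Nf_i\|_\infty^{1-\theta}\|\Delta_Nf_i\|_{\mathcal A}^{\theta}.
$$
Now use $\|\Delta_Nf_i\|_\infty\le2\|f_i\|_\infty$ and $\|\Delta_Nf_i\|_{\mathcal A}\le\|f_i\|_{\mathcal A}$, and sum over $i$. ∎

Fix a partition $0=\theta_0<\theta_1<\dots<\theta_p=1$ with steps $\eta_j=\theta_j-\theta_{j-1}$, and assume that
$$\rho:=\lambda\,Q^{\max_j\eta_j/2}<1.\tag{4}$$
For admissible $f$, put $|f|_0=\|f\|_\infty$ and
$$|f|_j=\sum_{N\ge0}8(N+1)\,Q^{N\eta_j/2}\,\|\Delta_Nf\|_{\theta_{j-1}}\qquad(1\le j\le p).$$
Lemma 3, applied to $\Delta_Nf$, gives $\sum_N\|\Delta_Nf\|_{\theta_j}\le|f|_j$ for $j\ge1$. Therefore
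$$\|P_Nf\|_{\theta_j}\le|f|_j\quad(0\le j\le p),\qquad\|f\|_{\mathcal K}\le|f|_p.\tag{5}$$
For the last inequality, if $|f|_p<\infty$, then by (3) the series $\sum_N\Delta_Nf$ converges absolutely in the RKHS, and its pointwise sum is $f$.

Call $\psi$ *$(R,j)$-smooth* on a compact convex set $U$ if $\psi,\psi',\dots,\psi^{(j-1)}$ are bounded by $R$ and $R$-Lipschitz on $U$. For complex tokens we also require $\psi$ to be holomorphic near $U$.

**Lemma 4.** *Let $f,g$ be admissible and $1\le j\le p$.*

*(a) $|fg|_j\le|f|_j|g|_{j-1}+|f|_{j-1}|g|_j$.*

*(b) If $|\gamma_k|\le\lambda^{k-1}$ for all $k\ge0$, then $\big|\sum_k\gamma_kZ^kf\big|_j\le F|f|_j$, where $F=2\lambda^{-1}(1-\rho)^{-3}$.*

*(c) If $g$ takes values in $U$ and $\psi$ is $(R,j)$-smooth on $U$, then $|\psi(g)|_j\le R\prod_{i=1}^j(8+|g|_i)$.*

**Proof.** (a) Apply Lemma 3 and (5) to
$$\Delta_N(fg)=\Delta_Nf\cdot P_Ng+P_{N-1}f\cdot\Delta_Ng .$$

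(b) The increment $\Delta_NZ^kf$ equals $f(\varnothing)$ for $N=0$, vanishes for $1\le N\le k$, and equals $Z^k\Delta_{N-k}f$ for $N>k$. Lemma 3 gives $|Z^kf|_j\le(1+k)^2Q^{k\eta_j/2}|f|_j$. Sum over $k$, using $\sum_k(1+k)^2\rho^k\le2(1-\rho)^{-3}$.

(c) We use induction on $j$. The term $N=0$ of $|\psi(g)|_j$ is at most $8R$. For $N\ge1$ we have $\Delta_N\psi(g)=\psi(P_Ng)-\psi(P_{N-1}g)$, so the Lipschitz bound proves the case $j=1$. For $j\ge2$, write
$$\Delta_N\psi(g)=\Delta_Ng\int_0^1\psi'(g_s)\,ds,\qquad g_s=(1-s)P_{N-1}g+sP_Ng .$$
The function $g_s$ takes values in $U$. Its increments are those of $g$ multiplied by numbers in $[0,1]$, so $|g_s|_i\le|g|_i$. Since $\psi'(g_s)=P_N\psi'(g_s)$, inequality (5) and the induction hypothesis give
$$\|\psi'(g_s)\|_{\theta_{j-1}}\le|\psi'(g_s)|_{j-1}\le R\prod_{i=1}^{j-1}(8+|g|_i).$$
The integral obeys the same bound. Indeed, its Riemann sums converge uniformly, and on functions fixed by $P_N$ the norm $\|\cdot\|_{\mathcal A}$ is bounded by a multiple of $\|\cdot\|_\infty$. By submultiplicativity,
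$$|\psi(g)|_j\le8R+|g|_j\,R\prod_{i=1}^{j-1}(8+|g|_i)\le R\prod_{i=1}^{j}(8+|g|_i).\qquad∎$$

### A.3 Circuits

Let $R\ge1$. An *$(R,p)$-circuit* is a finite acyclic graph whose nodes are admissible functions bounded by $R$. Its inputs, at depth zero, are constants or $\{1\}$-atoms. Every other node arises from earlier nodes by one of four operations:

1. a combination $\sum_iw_if_i$ with $\sum_i|w_i|\le R$;
2. a product $fg$;
3. a filter as in Lemma 4(b);
4. a composition $\psi(g)$, where $\psi$ is $(R,p)$-smooth on a compact convex set containing the values of $g$.

Let $M_j(i)$ be $8$ plus the largest value of $|f|_j$ over nodes of depth at most $i$.

**Lemma 5.** *Under (4), with $\Lambda=72QR+F$, we have*
$$M_j(0)\le\Lambda,\qquad M_j(i+1)\le\Lambda\prod_{k=1}^jM_k(i).\tag{6}$$
*Consequently $M_j(i)\le\Lambda^{\binom{i+j}{j}}$, and every node of depth at most $\ell$ satisfies $\|f\|_{\mathcal K}\le\Lambda^{\binom{\ell+p}{p}}$.*

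**Proof.** A constant input has $|f|_j\le8R$. An input that is a $\{1\}$-atom has $|f|_j\le16\sqrt Q\cdot4\sqrt Q\,R$. This proves the first bound. The second follows from the triangle inequality and Lemma 4, because $M_k(i)\ge8$ and $\Lambda\ge1+2R+F$. The consequences follow by induction on $i$ from
$$1+\sum_{k=1}^j\binom{i+k}{k}=\binom{i+1+j}{j},$$
together with (5). ∎

A network is built from these operations. Regard each form $a_j$ as a function of the prefix that vanishes at $\varnothing$. First-layer forms are $\{1\}$-atoms. Later forms are $\chi\cdot(\langle w,h\rangle+b)$, where $\chi=\mathbf 1[|x|\ge1]$ is a $\{1\}$-atom. Unrolling (1) gives
$$c_1=\sum_{k\ge0}\mu^kZ^ka_1,\qquad c_j=\sum_{k\ge0}\mu^kZ^k\big(a_j\cdot Zc_{j-1}\big),$$
and $Z$ is itself a permitted filter. An $L$-layer network thus has circuit depth at most $\ell=4nL$.

For the networks defining $\mathcal N_L$, we have $|a_j|\le B^2$ and $|c_j|\le(B^2/(1-\lambda))^j$ on $X^*$. All nodes are therefore bounded on $X^*$ by a constant $R_0\ge B$ independent of the depth and the widths.

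### A.4 Proof of (i)

Let $p=\lfloor D\rfloor+1$. By the hypothesis on $\sigma$, the network is an $(R,p)$-circuit for a constant $R$. Take $\theta_j=j/p$. Since $q=\lambda^{-2D}$, we have $\rho=\lambda^{1-D/p}<1$. Lemma 5 gives a constant $\Lambda_0$ with
$$\|f\|_{\mathcal K}\le\Lambda_0^{\binom{\ell+p}{p}}.$$
If $D\notin\mathbb Z$, then $p=r$ and the claim follows.

Now let $D=r$ be an integer, so $p=r+1$. The bound $M_1(\ell)\le\Lambda_0^{\ell+1}$ shows that every node satisfies $\|\Delta_Nf\|_\infty\le\Lambda_0^{\ell+1}q^{-N/(2p)}$. Also $\|\Delta_Nf\|_\infty\le2R$. The geometric mean, with weight $1/(\ell+1)$ on the first bound, gives
$$\|\Delta_Nf\|_\infty\le2R\Lambda_0\,q^{-N\varepsilon},\qquad\varepsilon=\frac1{2p(\ell+1)}.\tag{7}$$

Change the partition to $\eta_1=\varepsilon$ and $\eta_2=\dots=\eta_p=(1-\varepsilon)/r$. Now $\rho=\lambda^\varepsilon<1$, so (6) holds with $\Lambda=O(\varepsilon^{-3})$. For this partition, (7) gives
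$$M_1(\ell)\le8+16R\Lambda_0\sum_N(N+1)q^{-N\varepsilon/2}=O(\varepsilon^{-2}).$$
The $r$ sequences $M_2,\dots,M_p$ therefore satisfy (6) among themselves, with $\Lambda$ replaced by $\Lambda M_1(\ell)=O(\ell^5)$. The same induction yields $\log M_p(\ell)=O\big(\binom{\ell+r}{r}\log\ell\big)$, and (5) finishes the proof. ∎

### A.5 Proof of (ii)

Choose $s\in(0,1]$ such that $\sigma$ is holomorphic near the closed $2s$-neighborhood of $[-R_0,R_0]$ in $\mathbb C$. Let $U$ be the closed $s$-neighborhood, which is convex. Cauchy's estimates give $|\sigma^{(i)}|\le H\,i!\,s^{-i}$ on $U$, for a constant $H$.

For $z\in\Omega^*$, let $z^\circ\in X^*$ be the coordinatewise nearest string, and put $e(f)=\sup_z|f(z)-f(z^\circ)|$. A first-layer form bounded by $B$ on the cube has $\|w\|_1\le B$, so the inputs satisfy $e\le B\delta$.

Suppose that the arguments of an operation are admissible and have $e\le s$. They then take values in $U$, so the result is admissible. Its value of $e$ is at most $C_1$ times the largest value among the arguments, where
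$$C_1=\max\{2(R_0+1),\ 1/(\lambda(1-\lambda)),\ H/s\}.$$
Take $\delta=sC_1^{-\ell-1}$. By induction, every node of depth $i\le\ell$ is admissible with $e\le C_1^{i+1}\delta\le s$.

With this choice, $\log Q=O(L)$. Let $p=\lceil\log Q/\log(1/\lambda)\rceil=O(L)$ and $\theta_j=j/p$, so that $\rho\le\sqrt\lambda$. The network is an $(R,p)$-circuit with $R=R_0+1+H\,p!\,s^{-p}$. Hence $\log\Lambda=O(L\log L)$, and Lemma 5 gives
$$\log\|f\|_{\mathcal K}\le2^{\ell+p}\log\Lambda\le e^{CL}.\qquad∎$$

## B. Proof of Theorem 2

### B.1 A correlation bound

**Lemma 6.** *Let $K(x,x)\le1$, and let $I$ be a finite set of strings. Let $f$ be a random function with $\|f\|_K\le M$, and let $\xi(x)$, $x\in I$, be random complex numbers of modulus one. Then*
$$\Big|\sum_{x\in I}\mathbb E\,\xi(x)f(x)\Big|\le M\Big(\sum_{x,y\in I}\big|\mathbb E\,\xi(x)\overline{\xi(y)}\big|\Big)^{1/2}.$$

**Proof.** By the reproducing property, the left side is at most $M\,\mathbb E\|\sum_x\xi(x)K(x,\cdot)\|_K$. Apply Jensen's inequality, expand the square, and use $|K(x,y)|\le1$. ∎

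In particular, suppose that the $\xi(x)$ are signs with $\mathbb E\,\xi(x)\xi(y)=0$ for $x\ne y$, and that a random $f\in\mathcal N_L$ satisfies $\xi(x)f(x)\ge\alpha$ on $I$. After rescaling $K$, we obtain
$$\Gamma_L(K)\ge\alpha\sqrt{|I|}.\tag{8}$$

### B.2 Pulses

We use three kinds of tanh unit, all permitted when $B\ge2$. Here $u,u'$ are outputs of the previous layer.

- *Copy* has order one and decay $0$. Its output is $\tanh(2u[t])$.
- *Hold* has order one and decay $\lambda$. Its output is $\tanh\big(2\sum_{1\le i\le t}\lambda^{t-i}u[i]\big)$.
- *Multiply* has order two and decay $0$. Its output is $\tanh(4u[t-1]u'[t])$ for $t\ge2$, and zero for $t=1$.

For $z\ge0$ we have $\tanh(2z)\ge\min(z,1/2)$. Copying therefore preserves zeros, signs, and any lower bound on the magnitude that is at most $1/2$. We use copies without further mention to carry values to later layers.

Fix a set $I$ of strings of length $T$. A unit is a *pulse* at time $t_0$, with sign $s:I\to\{\pm1\}$ and amplitude $\alpha\le1/2$, if on every $x\in I$ it satisfies $s(x)h[t_0]\ge\alpha$ and vanishes at all other times $1\le t\le T$.

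**Chains.** Let $g_1,\dots,g_m$ be affine functions of a token, bounded by one on $X$, with values in $\{0,\pm1\}$ on the tokens used. Compute $\tanh(2g_i(x_t))$ in the first layer, and multiply these units successively in the order $i=1,\dots,m$. The resulting unit in layer $m$ vanishes for $t<m$. For $t\ge m$ it has the sign of
$$\prod_{i=1}^mg_i(x_{t-m+i}).$$
It vanishes when this product does, and otherwise has magnitude at least $1/2$.

**Merges.** Let $u,u'$ be pulses at times $t_1<t_2$, with signs $s,s'$ and amplitudes $\alpha,\alpha'$. Hold $u$, and multiply the result by $u'$. In two layers this gives a pulse at $t_2$ with sign $ss'$ and amplitude $\lambda^{t_2-t_1}\alpha\alpha'$.

### B.3 Proof of (i)

Let $m=\lfloor L/(2r)\rfloor$, $T=m^r$ and $k=\lceil2\log_qT\rceil$. For large $L$ we have $k\le m$. Divide the positions into $m^{r-1}$ consecutive blocks of length $m$.

In a uniformly random string, two distinct windows of length $k$ agree with probability $q^{-k}$, even if they overlap. Since $q^k\ge T^2$, at least half of all strings have pairwise distinct windows. By the pigeonhole principle, we can fix the last $k$ letters of each block, called its *marker*, so that the set $I$ of such strings with these markers satisfies
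$$|I|\ge\tfrac12\,q^{\,T-km^{r-1}}.$$
On $I$, each marker occurs only at the end of its own block.

Choose independent uniformly random maps $\xi_t:X\to\{\pm1\}$, and set $\xi(x)=\prod_{t=1}^T\xi_t(x_t)$. Then $\mathbb E\,\xi(x)\xi(y)=0$ for $x\ne y$.

For block $b$, form a chain with $g_i=\xi_{(b-1)m+i}$, except that for $i>m-k$ we multiply $g_i$ by the indicator of the corresponding marker letter. These functions are linear on one-hot tokens. The chain is a pulse at time $bm$ with amplitude $\alpha_1=1/2$. Its sign is the product of $\xi_t(x_t)$ over the block.

Call the blocks level-one groups. For $j=2,\dots,r$, a level-$j$ group consists of $m$ consecutive groups of level $j-1$. Within every such group, in parallel, merge the $m$ pulses from left to right. This takes $m-1$ merges, each across a time gap $m^{j-1}$. The result is a pulse at the end of the group, with amplitude $\alpha_j=\alpha_{j-1}^m\lambda^{m^j}$.

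After at most $m+2m(r-1)\le L$ layers we have a pulse at time $T$, with sign $\xi$ and amplitude
$$\alpha_r=2^{-m^{r-1}}\lambda^{(r-1)m^r}.$$
By (8),
$$\log\Gamma_L(K)\ge\tfrac12\,m^r\log\big(q\lambda^{2(r-1)}\big)-O(m^{r-1}\log m).$$
Since $r-1<D$, we have $q\lambda^{2(r-1)}>1$, which proves the claim. ∎

### B.4 Proof of (ii)

Let $k\ge1$ and $m=\lceil k\log_2(1/\lambda)\rceil+4$. We first store $m$ bits in one coordinate. Two layers of order-one units with decay zero compute the odd map
$$\varphi(z)=\tanh\big(4\tanh(8z)-8\tanh z\big).$$
We have $\varphi(1/4)>0.95$ and $\varphi(3/4)<-0.79$. The image of each of the intervals $\pm[1/4,3/4]$ thus contains both of them. By backward induction, for every $\epsilon\in\{\pm1\}^m$ there is $z_\epsilon$ whose iterates satisfy
$$\varphi^{i-1}(z_\epsilon)\in\epsilon_i\,[1/4,3/4]\qquad(1\le i\le m).$$
The unit $\tanh(4\varphi^{i-1}(z_\epsilon))$ has sign $\epsilon_i$ and magnitude at least $1/2$.

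Next we multiply signs at the same time step. If $|a|,|b|\in[1/2,1]$, then $|a+b|\ge1$ when their signs agree and $|a+b|\le1/2$ otherwise. Since $\tanh2>0.96$, the two-layer expression
$$\tanh\Big(1+\tanh\big(8(a+b)-6\big)+\tanh\big(-8(a+b)-6\big)\Big)$$
has the sign of $ab$ and magnitude at least $1/2$. Its forms have weight at most $22$. So for every $E\subseteq\{1,\dots,m\}$, a *parity unit* of depth $O(m)$ maps $z_\epsilon$ to a value with sign $\prod_{i\in E}\epsilon_i$ and magnitude at least $1/2$. For $E=\emptyset$ we use the constant $\tanh1$.

Let $T=2^k+k$, and consider strings with tokens $x_t=(z_{\epsilon(t)},\beta_t,0,\dots,0)$. Here $\beta\in\{\pm1\}^T$ is a fixed word whose windows of length $k+1$ are distinct, such as a prefix of a de Bruijn word. Let $\epsilon(t)$ range freely for $k\le t<T$, and fix it at the other positions. This gives a set $I$ of $2^{m2^k}$ strings. For independent uniformly random subsets $E_t\subseteq\{1,\dots,m\}$, the signs
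$$\xi(x)=\prod_{t=k}^{T-1}\prod_{i\in E_t}\epsilon_i(t)$$
satisfy $\mathbb E\,\xi(x)\xi(y)=0$ for $x\ne y$.

For each $t=k+1,\dots,T$, a chain of $k+1$ functions $a\mapsto(1\pm a_2)/2$ recognizes the window of $\beta$ ending at $t$. It is a positive pulse at $t$. Multiply the parity unit for $E_{t-1}$ by this pulse. The result is a pulse at $t$, with amplitude $1/2$ and sign $\prod_{i\in E_{t-1}}\epsilon_i(t-1)$.

Merge these $2^k$ pulses along a balanced binary tree. Level $j$ has $2^{k-j}$ merges, each across a gap $2^{j-1}$. The final pulse, at time $T$, has sign $\xi$ and amplitude $(\lambda^{k/2}/2)^{2^k}$. The total depth is $O(m+k)=O(k)$, so we can take $k$ proportional to $L$. By (8),
$$\Gamma_L(K)\ge\big(2^{m/2-1}\lambda^{k/2}\big)^{2^k}\ge2^{2^k}.\qquad∎$$

## C. Proof of Proposition 1

Choose $s$ with $k<s<D$. Then $\sqrt q\,\lambda^s>1$, so there are $0<\nu<\mu<\lambda$ with $\sqrt q\,\nu^s>1$. The function
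$$W(u)=\sum_{j\ge0}2^{-sj}\cos(2^ju)$$
is $C^k$. Let $\sigma$ be a bounded $C^k$ function equal to the identity on $[0,1]$ and to $W$ on $[2,\infty)$.

**First layer.** Consider the power series $P$ with integer coefficients in $[-q,q]$ and $P(0)\ne0$. They form a compact family of holomorphic functions on the unit disc. By Jensen's formula, there is $m$ such that each has fewer than $m$ zeros in $[0,\lambda]$. Fix distinct $\mu_1,\dots,\mu_m\in[\mu,\lambda]$. By compactness, $\max_i|P(\mu_i)|$ is bounded below by a positive constant on the family.

Label the letters $0,\dots,q-1$. The first layer can output
$$z_i(x)=\frac{1-\lambda}q\sum_{j=1}^{|x|}\mu_i^{\,j-1}\,\mathrm{label}(x^{(j)})\in[0,1].$$
Factoring out the first disagreement shows that $\|z(x)-z(y)\|_\infty\ge c\mu^N$ for distinct strings $x,y$ of length $N$.

**Second layer.** A unit with decay zero outputs $f_{w,b}(x)=W(\langle w,z(x)\rangle+b)$ on nonempty strings, for $(w,b)\in[0,1]^m\times[2,3]$. Suppose that all these outputs lie in the RKHS of a kernel with $K(x,x)\le1$. Closed RKHS balls are closed under pointwise limits, by weak compactness. Baire's theorem therefore gives an open box of parameters on which $\|f_{w,b}\|_K\le M$ for some $M$.

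Draw $w$ and $b$ independently from smooth densities supported in that box. Their Fourier transforms decay faster than every power. Let $I=X^N$, let $\omega$ be the power of two in $[\nu^{-N},2\nu^{-N})$, and put
$$\xi(x)=e^{-i\omega(\langle w,z(x)\rangle+b)}.$$
Every frequency $\pm2^j$ other than $\omega$ is at distance at least $\omega/2$ from $\omega$. Averaging over $b$ gives, uniformly in $x$,
$$\mathbb E\,\xi(x)f_{w,b}(x)=\tfrac12\omega^{-s}+O(\omega^{-s-1}).$$
For $x\ne y$ we have $\omega\|z(x)-z(y)\|_\infty\ge c(\mu/\nu)^N$. Averaging over $w$ gives $|\mathbb E\,\xi(x)\overline{\xi(y)}|\le q^{-N}$ for large $N$.

Lemma 6 now yields $q^N\omega^{-s}/3\le M\sqrt{2q^N}$ for large $N$. Hence $M\ge c'(\sqrt q\,\nu^s)^N$ for a constant $c'>0$. The right side tends to infinity, which is a contradiction. ∎
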